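# The critical mixing rate for asymptotically efficient prediction

Claude

*Autonomous unpublished manuscript*

**Titre :** Le taux de mélange critique pour la prédiction asymptotiquement efficace

**Abstract:** We determine how fast a regular stationary Markov model has to mix for an asymptotically efficient predictor to exist under quadratic risk. For a bounded target the condition is $\alpha(n)=o(1/\log n)$. Under a moment condition of order $m\in(2,\infty)$ it is $\alpha(n)=O(n^{-2/(m-2)}/\log n)$. One explicit predictor is efficient in all these cases, and no predictor improves on it outside a null set of parameters. For every monotone rate violating the condition, we construct a model which has no efficient predictor. The results cover a diffusion whose parameter cannot be estimated with mean squared error of order $1/T$.

**Résumé :** Nous déterminons le taux de mélange exact qui garantit l'existence d'un prédicteur asymptotiquement efficace dans un modèle markovien stationnaire régulier. Pour une variable à prédire bornée, la condition est $\alpha(n)=o(1/\log n)$.

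**Keywords:** prediction, asymptotic efficiency, strong mixing, Markov chain, fractional posterior

**AMS subject classifications:** 62M20, 62F12, 62M05

## 1. Introduction

A stationary Markov chain $(X_t)$ is observed at times $0,\dots,T$, and a future real variable $Y_T$ has to be forecast. The law of the chain depends on an unknown $\theta\in\Theta\subset\mathbb R^d$. Were $\theta$ known, one would use $r(X_T,\theta)=\mathrm E_\theta[Y_T|X_T]$. The excess risk of a predictor $p_T$ is its quadratic error of prediction (QEP),
$$R_T(p_T,\theta)=\mathrm E_\theta\big(p_T-r(X_T,\theta)\big)^2 .$$
An estimator $\widehat r_T$ of the whole regression function has the quadratic error (QER)
$$\rho_T(\widehat r_T,\theta)=\int \mathrm E_\theta\big(\widehat r_T(x)-r(x,\theta)\big)^2d\mu_\theta(x),$$
where $\mu_\theta$ is the law of $X_T$.

Bosq and Onzon [4] obtain efficient predictors by proving that these two risks are equivalent for plug-in procedures (their Propositions 3.1 and 3.2). They start from an estimator of $\theta$ with mean squared error of order $1/T$. For a stationary chain, their Assumption 3.1 also forces the mixing rate $\beta(n)=o(n^{-m/(m-2)})$, where $m$ is a moment order. Even a bounded target thus requires $\beta(n)=o(1/n)$. Onzon [12] treats vector parameters in locally asymptotically normal families, and again transfers the bound from the QER to the QEP. Equivalences of this kind are also known for least squares in autoregressions (see [11]).

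Without any mixing assumption, Han, Jana and Wu [8] found the minimax order of the Kullback–Leibler prediction risk for finite chains. It is $(\log T)/T$ for a fixed number of states, at least three, and $1/T$ under a spectral gap. These results concern orders of magnitude, and do not say when the efficient constant can be reached.

The following example shows why a route avoiding the QER is needed. Consider the stationary diffusion
$$d\xi_t=-\theta\,\frac{\xi_t}{1+\xi_t^2}\,dt+dW_t,\qquad \tfrac12<\theta<\tfrac32 .$$
With probability much larger than $1/T$, the observed path stays so far from the origin that it says little about $\theta$. As a result, no estimator has a QER of order $1/T$ at two different parameters. On such paths, however, the forecast hardly depends on $\theta$, and we shall see that an efficient predictor exists.

Let $m\in(2,\infty]$ be the moment order of Assumption 2.1 below, and put $a=2/(m-2)$, with $a=0$ if $m=\infty$. We say that a sequence $(\gamma_n)$ satisfies condition $(M_m)$ if
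$$\gamma_n=O\Big(\frac1{n^{a}\log n}\Big)\ \text{ when }m<\infty,\qquad \gamma_n=o\Big(\frac1{\log n}\Big)\ \text{ when }m=\infty. \tag{$M_m$}$$
With $I(\theta)$ the Fisher information of one transition, let
$$B(\theta)=\operatorname{tr}\big(I(\theta)^{-1}J(\theta)\big),\qquad J(\theta)=\int\nabla r(x,\theta)\nabla r(x,\theta)^\top d\mu_\theta(x).$$

In section 2 we show that every sequence of predictors satisfies
$$\limsup_{T\to\infty}TR_T(p_T,\theta)\geqslant B(\theta)\quad\text{for almost every }\theta .$$
In section 3 we obtain the limit in distribution of a Bayes-type predictor. These two sections use ergodicity but no mixing.

The main result consists of Propositions 4.1 and 5.1. In section 4 we construct a predictor $p_T^*$ such that
$$TR_T(p^*_T,\theta)\longrightarrow B(\theta)$$
whenever the strong mixing coefficients satisfy $(M_m)$. In section 5 we prove the converse: if a positive nonincreasing sequence $(\gamma_n)$ violates $(M_m)$, then some regular model with $\beta(n)\leqslant\gamma_n$ has no efficient predictor.

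Up to the logarithm, the required rate is a full power of $n$ weaker than in [4], and nothing is assumed about an estimator. The two sets of hypotheses are not nested, however. We require stationarity and smooth transition densities, and $p_T^*$ is not a plug-in rule. Also, our $m$ refers to a conditional moment of $Y_T$, whereas that of [4] refers to the error on $r$. For a bounded target both equal $\infty$.

Several tools are borrowed. Posteriors built on a power of the likelihood are studied in [16] and [1], and Bayesian predictors for processes in [3]. Logarithmic bounds on cumulative risk go back at least to [5], and martingale arguments for Hellinger distances appear in [15]. Averaging over sample sizes to convert a cumulative bound into a bound at a fixed time is used in [17], and for stationary chains in [8].

## 2. A lower bound for the QEP

### 2.1. Model

Let $\Theta\subset\mathbb R^d$ be open. Under $\mathrm P_\theta$, $(X_t,t\in\mathbb Z)$ is a stationary ergodic Markov chain on a standard Borel space $E$. Its transition kernel is $q_\theta(x,y)\nu(x,dy)$, where $\nu$ is a Markov kernel and $q$ is jointly measurable. The target is $Y_T=g(X_T,\dots,X_{T+h})$, for a fixed integer $h\geqslant1$ and a measurable real function $g$. Conditional expectations given $X_0=x$ are computed from the kernel. A predictor is any real variable measurable for $\mathscr F_T=\sigma(X_0,\dots,X_T)$.

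For fixed $\theta$, let $H_j(x,\tau)$ be the Hellinger distance between the laws of $(X_1,\dots,X_j)$ given $X_0=x$ under $\tau$ and under $\theta$. It is normalized so that $1-H_j^2$ is the affinity. We write $H=H_1$.

**Assumption 2.1.** *There are $m\in(2,\infty]$ and a measurable $\sigma:E\to[0,\infty)$ such that, for each $\theta\in\Theta$:*

1. *$\mu_\tau\to\mu_\theta$ in total variation as $\tau\to\theta$.*
2. *For every $x$, the map $\tau\mapsto\sqrt{q_\tau(x,\cdot)}\in \mathrm L^2(\nu(x,\cdot))$ is differentiable at $\theta$, with derivative $\frac12s_\theta(x,\cdot)\sqrt{q_\theta(x,\cdot)}$ for a measurable $s_\theta$. The matrix $I(\theta)=\mathrm E_\theta[s_\theta s_\theta^\top(X_0,X_1)]$ is invertible.*
3. *For every $x$, $r(x,\cdot)$ is differentiable at $\theta$. There are $p>2$, $\ell\in\mathrm L^p(\mu_\theta)$ and $\ell_1\in \mathrm L^2(\mu_\theta)$ such that, for $\tau$ near $\theta$ and all $x$,*
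$$|r(x,\tau)-r(x,\theta)|\leqslant\ell(x)|\tau-\theta|,\qquad H(x,\tau)\leqslant\ell_1(x)|\tau-\theta| .$$
4. *If $\tau_*\neq\theta$ lies in the closure of $\Theta$ in $[-\infty,\infty]^d$, then $\liminf_{\tau\to\tau_*}H(x,\tau)>0$ for $x$ in a set of positive $\mu_\theta$-measure.*
5. *$\mathrm E_\theta[Y_0^2|X_0=x]\leqslant\sigma^2(x)$ for all $x$, and $\sigma\in\mathrm L^m(\mu_\theta)$.*

When $\theta$ is fixed we omit it from $\mathrm P,\mathrm E,\mu,I,J$. The letters $c,C$ denote positive constants which may depend on $\theta$ but not on time indices.

Put $d_\tau=|\tau-\theta|\wedge1$. After adding a multiple of $\sigma$ to $\ell$ and decreasing $p$ if necessary, we have for all $\tau\in\Theta$
$$|r(x,\tau)-r(x,\theta)|\leqslant\ell(x)d_\tau,\qquad |r(x,\tau)-r(x,\theta)|^2\leqslant8\sigma^2(x)H_h^2(x,\tau). \tag{1}$$
The first bound uses $|r|\leqslant\sigma$. The second is the Cauchy–Schwarz inequality for $\int g(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$, where $f,f'$ are the two conditional densities.

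**Example 2.1.** *Two diffusions*

Let $d\xi_t=-\theta b(\xi_t)dt+dW_t$ be stationary, and take $X_t=(\xi_{t-1+u})_{0\leqslant u\leqslant1}$. Then $\nu(x,\cdot)$ is Wiener measure started at $z=x(1)$, and $q_\theta$ is the Girsanov density. The conditional information is $I_x(\theta)=\mathrm E_\theta[\int_0^1b^2(\xi_u)du\,|\,\xi_0=z]$. Comparison with the Kullback–Leibler divergence gives $H^2(x,\tau)\leqslant I_x(\theta)(\tau-\theta)^2$.

A family of densities whose square roots are pointwise $C^1$ in the parameter, and whose information is finite and continuous, is differentiable in quadratic mean ([14], Lemma 7.6). This gives condition 2 in both cases below. Condition 1 follows from the bound on $H$ and Scheffé's lemma for the invariant densities. Condition 4 holds at finite $\tau_*$ because different drifts give different laws.

(a) *Ornstein–Uhlenbeck process.* Take $b(z)=z$, $\Theta=(0,\infty)$ and $Y_T=\xi_{T+h}$. Then $r=e^{-\theta h}z$, and we may take $\ell=h|z|$, $\ell_1^2=z^2+1$ and $\sigma^2=z^2+h$. Condition 4 holds at $\tau_*=\infty$ because the law of $\xi_1$ degenerates. So Assumption 2.1 holds for every finite $m$, and $B(\theta)=h^2e^{-2\theta h}$.

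(b) *Vanishing drift.* Take $b(z)=z/(1+z^2)$ and $\Theta=(\frac12,\frac32)$. (The null recurrent range of this model is studied in [9].) The invariant density is proportional to $(1+z^2)^{-\theta}$. Forecasting $\xi_{T+h}$ amounts to forecasting $Y_T=\xi_{T+h}-\xi_T$. Since $b$ is bounded, $\sigma$ and $\ell_1$ can be taken constant, and differentiation of Girsanov's formula shows that $r(x,\cdot)$ has a derivative bounded uniformly in $x$. So Assumption 2.1 holds with $m=\infty$.

### 2.2. Local behaviour of the likelihood

Fix $\theta$ and set
$$\chi_i(\tau)=\sqrt{q_\tau/q_\theta}\,(X_i,X_{i+1})-1,\qquad \Lambda_t(\tau)=\prod_{i=0}^{t-1}(1+\chi_i(\tau)),$$
$$\Delta_T=T^{-1/2}\sum_{i=0}^{T-1}s_\theta(X_i,X_{i+1}),\qquad U_T=\nabla r(X_T,\theta).$$
By the definition of $H$,
$$\mathrm E[\chi_i(\tau)|\mathscr F_i]=-H^2(X_i,\tau),\qquad \mathrm E[\chi_i^2(\tau)|\mathscr F_i]\leqslant2H^2(X_i,\tau). \tag{2}$$
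The first part of the next lemma is the classical local asymptotic normality. The second rests on the shift argument of Eagleson [7].

**Lemma 2.1.** *Under Assumption 2.1, for each $u\in\mathbb R^d$,*
$$\Lambda_T(\theta+u/\sqrt T)=\exp\big(\tfrac12u^\top\Delta_T-\tfrac14u^\top Iu\big)+o_{\mathrm P}(1).$$
*Moreover $(U_T,\Delta_T)\xrightarrow{d}(U,\Delta)$, where $U$ has the law of $U_0$ and is independent of $\Delta\sim\mathscr N(0,I)$.*

*Proof.* Differentiating $\|\sqrt{q_\tau(x,\cdot)}\|^2=1$ shows that the scores are martingale differences. They are stationary, ergodic and, by condition 3, square integrable. Hence $\Delta_T\xrightarrow{d}\mathscr N(0,I)$ ([2], Theorem 23.1).

Let $\tau=\theta+u/\sqrt T$ and $I_x=\mathrm E[s_\theta s_\theta^\top(X_0,X_1)|X_0=x]$. By conditions 2 and 3 and dominated convergence, $\sqrt T\chi_0\to\frac12u^\top s_\theta(X_0,X_1)$ in $\mathrm L^2$, and $TH^2(X_0,\tau)\to\frac18u^\top I_{X_0}u$ in $\mathrm L^1$. We center the $\chi_i$ by (2), and use orthogonality of martingale differences and the ergodic theorem. This gives
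$$\sum_{i<T}\chi_i=\tfrac12u^\top\Delta_T-\tfrac18u^\top Iu+o_{\mathrm P}(1),\quad \sum_{i<T}\chi_i^2=\tfrac14u^\top Iu+o_{\mathrm P}(1),\quad\max_{i<T}|\chi_i|=o_{\mathrm P}(1).$$
Expanding $\log(1+\chi_i)$ proves the first claim.

Let $f$ be bounded and Lipschitz, and $\phi$ bounded and measurable. A time shift by a fixed $k$ changes $\Delta_T$ by $o_{\mathrm P}(1)$. So, by stationarity,
$$\mathrm E[f(\Delta_T)\phi(X_T)]=\mathrm E\Big[f(\Delta_T)\frac1K\sum_{k<K}\phi(X_{T+k})\Big]+o(1)$$
for each fixed $K$. The $\mathrm L^1$ distance from this average to $\int\phi\,d\mu$ does not depend on $T$, and it vanishes as $K\to\infty$. The asymptotic independence follows. □

### 2.3. Asymptotic efficiency

We adapt to prediction Le Cam's almost everywhere bound for estimators (see [14], ch. 8). Lebesgue measure is denoted by $|\cdot|$.

**Proposition 2.1.** *Under Assumption 2.1, let $(p_T)$ be any predictors, and put $F_{T,K}(\theta)=\mathrm E_\theta[K\wedge T(p_T-r(X_T,\theta))^2]$. For every Borel set $A\subset\Theta$ with $|A|<\infty$,*
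$$\lim_{K\to\infty}\liminf_{T\to\infty}\int_AF_{T,K}(\theta)\,d\theta\geqslant\int_AB(\theta)\,d\theta. \tag{3}$$
*In particular $\limsup_TTR_T(p_T,\theta)\geqslant B(\theta)$ for almost every $\theta$.*

*Proof.* Extend $F_{T,K}$ by zero outside $\Theta$. Fix $\theta$ and $\lambda>0$, and let $\varphi$ be the density of $\mathscr N(0,\lambda^{-1}\mathrm{Id})$. Let $N\sim\mathscr N(0,(I+\lambda\mathrm{Id})^{-1})$ be independent of $U$. We claim that
$$\liminf_T\int F_{T,K}(\theta+u/\sqrt T)\varphi(u)\,du\geqslant \mathrm E[K\wedge(U^\top N)^2]. \tag{4}$$

Put $D_T=\sqrt T(p_T-r(X_T,\theta))$. Take a subsequence realizing the lower limit along which $(D_T,U_T,\Delta_T)$ converges in law in $[-\infty,\infty]\times\mathbb R^{2d}$, say to $(D,U,\Delta)$. For $\tau=\theta+u/\sqrt T$, condition 1 gives
$$F_{T,K}(\tau)\geqslant\mathrm E\big[\Lambda_T^2(\tau)\,\{K\wedge T(p_T-r(X_T,\tau))^2\}\big]-o(1).$$
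Also $\sqrt T(r(X_T,\tau)-r(X_T,\theta))=U_T^\top u+o_{\mathrm P}(1)$. By Lemma 2.1 and Fatou's lemma, the left side of (4) is at least
$$\mathrm E\int\{K\wedge(D-U^\top u)^2\}\,e^{u^\top\Delta-u^\top Iu/2}\varphi(u)\,du .$$
The weight $e^{u^\top\Delta-u^\top Iu/2}\varphi(u)$ is a Gaussian density with covariance $(I+\lambda\mathrm{Id})^{-1}$, multiplied by a factor $w(\Delta)$ of expectation one. For a real Gaussian variable $G$, the function $x\mapsto\mathrm E[K\wedge(x-G)^2]$ is smallest at $\mathrm EG$. So the inner integral is at least $w(\Delta)\,\mathrm E[K\wedge(U^\top N)^2|U]$. Independence of $U$ and $\Delta$ yields (4).

Now integrate over $\theta\in A$. The integral in (4), integrated over $A$, differs from $\int_AF_{T,K}$ by at most
$$K\int|A\,\triangle\,(A+u/\sqrt T)|\,\varphi(u)\,du\longrightarrow0 .$$
Fatou's lemma, followed by monotone convergence as $\lambda\downarrow0$ and $K\uparrow\infty$, gives (3).

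If the last assertion failed, there would be $\varepsilon>0$, $T_0$ and a set $A$ with $0<|A|<\infty$ on which $B$ is bounded and $TR_T\leqslant B-\varepsilon$ for all $T\geqslant T_0$. This contradicts (3). □

**Definition 2.1.** Predictors $(p_T)$ are *asymptotically efficient* if $TR_T(p_T,\theta)\to B(\theta)$ for every $\theta\in\Theta$.

The constant $B(\theta)$ is that of [4] and [12]. Here it is a bound against all predictors, with no condition on their bias, their regularity or their QER.

## 3. Limit in distribution

Fix a bounded, continuous, positive probability density $\psi$ on $\Theta$. Define
$$\Pi_t(d\tau)\propto\prod_{i<t}q_\tau(X_i,X_{i+1})^{1/2}\,\psi(\tau)\,d\tau,\qquad \widehat r_t(x)=\int r(x,\tau)\,\Pi_t(d\tau),\qquad\widehat p_t=\widehat r_t(X_t).$$
If the normalizing constant is $0$ or $\infty$, we let $\Pi_t$ be the prior. For the analysis at $\theta$, put
$$Z_t=\int\Lambda_t(\tau)\psi(\tau)\,d\tau,\qquad Q_t=t\int d_\tau^2\,\Pi_t(d\tau),\qquad e_t=\big(\widehat p_t-r(X_t,\theta)\big)^2 .$$
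We have $\mathrm EZ_t\leqslant1$, and $Z_t>0$ almost surely by Lemma 3.2 below. Thus $\Pi_t$ almost surely has density $\Lambda_t\psi/Z_t$.

### 3.1. Lemmas

Assumption 2.1 is in force throughout sections 3 and 4.

**Lemma 3.1.** *There is a finite family $\Phi$ of measurable functions $\phi:E\to[0,1]$, each with $\int\phi\,d\mu>0$, such that every $\tau\in\Theta$ satisfies $H^2(\cdot,\tau)\geqslant d_\tau^2\,\phi$ for some $\phi\in\Phi$.*

*Proof.* For a set $O\subset\Theta\setminus\{\theta\}$, put $\phi_O=1\wedge\inf_{\tau\in O}H^2(\cdot,\tau)/d_\tau^2$. This is measurable because $H$ is continuous in $\tau$.

For a unit vector $v$, let $O$ consist of the points $\theta+\varepsilon v'$ with $0<\varepsilon<\delta$, $|v'|=1$ and $|v'-v|<\delta$. As $\delta\downarrow0$, $\phi_O(x)$ increases to $1\wedge(v^\top I_xv/8)$. This limit has positive integral because $v^\top Iv>0$. So $\int\phi_O\,d\mu>0$ for some $\delta$. By compactness of the sphere, finitely many such sets cover a punctured open ball around $\theta$.

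The complement of this ball in the closure of $\Theta$ is compact. By condition 4 and monotone convergence, each of its points has a neighbourhood whose trace $O$ on $\Theta$ satisfies $\int\phi_O\,d\mu>0$. A finite subcover completes the family. □

Choose $0<\kappa<\min_\Phi\int\phi\,d\mu$, and define
$$G_n=\Big\{\sum_{i<n}\phi(X_i)\geqslant\kappa n\ \text{ for all }\phi\in\Phi\Big\}.$$
By the ergodic theorem, almost surely $G_n$ occurs for all large $n$.

**Lemma 3.2.** *For all $t\geqslant1$ and $z>0$, $\mathrm P(t^{d/2}Z_t<z)\leqslant Cz^{2/d}$.*

*Proof.* Let $\tau$ be near $\theta$. By (2), condition 3 and the inequalities of Markov and Chebyshev, the three quantities
$$\sum_{i<t}\chi_i^2,\qquad\sum_{i<t}H^2(X_i,\tau),\qquad\Big|\sum_{i<t}\big(\chi_i+H^2(X_i,\tau)\big)\Big|$$
are all at most $1/8$, except with probability $Ct|\tau-\theta|^2$. In that case $|\chi_i|\leqslant\frac12$, so $\log\Lambda_t\geqslant\sum(\chi_i-\chi_i^2)\geqslant-\frac38$. Hence $\mathrm P(\Lambda_t(\tau)<\frac12)\leqslant Ct|\tau-\theta|^2$.

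Consider the ball of radius $\varepsilon\leqslant\varepsilon_0$ around $\theta$, with $\varepsilon_0$ small. By Fubini's theorem and Markov's inequality, $\Lambda_t\geqslant\frac12$ on at least half of this ball, except with probability $Ct\varepsilon^2$. Thus $\mathrm P(Z_t<c\varepsilon^d)\leqslant Ct\varepsilon^2$. Choose $\varepsilon$ with $c\varepsilon^d=zt^{-d/2}$. If this value exceeds $\varepsilon_0$, then $z>c\varepsilon_0^d$ and the claim is trivial for large $C$. □

The next lemma follows the scheme of Ibragimov and Has'minskiĭ [10], restricted to $G_n$.

**Lemma 3.3.** *For every $j\geqslant1$, $\sup_{1\leqslant n\leqslant t\leqslant2n}\mathrm E[\mathbb 1_{G_n}Q_t^j]<\infty$. The family $\{\mathbb 1_{G_n}te_t:1\leqslant n\leqslant t\leqslant2n\}$ is uniformly integrable.*

*Proof.* By (2) and $(1-x)e^x\leqslant1$, the process $\Lambda_t(\tau)\exp\sum_{i<t}H^2(X_i,\tau)$ is a supermartingale starting at $1$. For $t\geqslant n$, Lemma 3.1 therefore gives $\mathrm E[\mathbb 1_{G_n}\Lambda_t(\tau)]\leqslant e^{-\kappa nd_\tau^2}$. Since $\psi$ is a bounded probability density, $\int e^{-\kappa nd_\tau^2/2}\psi(\tau)\,d\tau\leqslant Cn^{-d/2}$.

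Split according to whether $t^{d/2}Z_t<z$. For $u\geqslant0$ and $n\leqslant t\leqslant 2n$ we get
$$\mathrm E\big[\mathbb 1_{G_n}\Pi_t(\sqrt n\,d_\tau>u)\big]\leqslant Cz^{2/d}+Cz^{-1}e^{-\kappa u^2/2}.$$
With $z=e^{-\kappa u^2/4}$ this is at most $Ce^{-cu^2}$. Integration in $u$ and Jensen's inequality give the moment bounds.

By (1), $te_t\leqslant\ell^2(X_t)Q_t$. Hölder's inequality shows that the family is bounded in $\mathrm L^{p'}$ for $1<p'<p/2$. □

### 3.2. Limit of the normalized error

**Proposition 3.1.** *Let $V\sim\mathscr N(0,I^{-1})$ be independent of $U$. Then*
$$\sqrt T\big(\widehat p_T-r(X_T,\theta)\big)\xrightarrow{d}U^\top V,\qquad T\|\widehat r_T-r(\cdot,\theta)\|^2_{\mathrm L^2(\mu)}\xrightarrow{d}V^\top JV .$$

*Proof.* By Lemma 3.3 and $\mathrm P(G_T)\to1$, we have $Q_T=O_{\mathrm P}(1)$. Let
$$V_T=\sqrt T\int_{|\tau-\theta|\leqslant1}(\tau-\theta)\,\Pi_T(d\tau).$$
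We first show that $V_T=I^{-1}\Delta_T+o_{\mathrm P}(1)$.

Write $\tau=\theta+u/\sqrt T$ and fix $L>0$. By Lemma 2.1, the difference
$$\Lambda_T(\tau)\psi(\tau)-\psi(\theta)\exp\big(\tfrac12u^\top\Delta_T-\tfrac14u^\top Iu\big)$$
tends to zero in probability for each $u$. On $\{|\Delta_T|\leqslant K\}$ it is bounded in $\mathrm L^2$ uniformly in $|u|\leqslant L$, since $\mathrm E\Lambda_T^2\leqslant1$. Hence the integral of its absolute value over $|u|\leqslant L$ is $o_{\mathrm P}(1)$.

The second term is proportional to the density of $\mathscr N(I^{-1}\Delta_T,2I^{-1})$, and its integral over the ball is bounded away from zero in probability. So the conditional means of $u$ given $|u|\leqslant L$, under $\Pi_T$ and under this Gaussian law, differ by $o_{\mathrm P}(1)$. For $T\geqslant L^2$, the region $|u|>L$ has $\Pi_T$-mass at most $Q_T/L^2$, and contributes at most $Q_T/L$ to $V_T$. Since $Q_T$ and $\Delta_T$ are tight, letting $L\to\infty$ proves the expansion of $V_T$.

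Next, for $0<\delta<1$, let
$$\omega_\delta(x)=\sup_{0<|\tau-\theta|\leqslant\delta}\frac{|r(x,\tau)-r(x,\theta)-\nabla r(x,\theta)^\top(\tau-\theta)|}{|\tau-\theta|}.$$
Then $\omega_\delta\leqslant2\ell$, and $\omega_\delta\to0$ in $\mathrm L^2(\mu)$ as $\delta\to0$. Splitting the integral defining $\widehat r_T$ at $d_\tau=\delta$ and using (1), we get
$$\big|\sqrt T(\widehat r_T(x)-r(x,\theta))-\nabla r(x,\theta)^\top V_T\big|\leqslant\omega_\delta(x)\sqrt{Q_T}+\frac{2\ell(x)Q_T}{\delta\sqrt T}.$$
Let $T\to\infty$ and then $\delta\to0$. The left side is seen to be $o_{\mathrm P}(1)$, both at $x=X_T$ and in the norm of $\mathrm L^2(\mu)$. Lemma 2.1 concludes the proof. □

The first limit is the product law found in Proposition 4.2 of [4] under strong mixing. Note that $\mathrm E(U^\top V)^2=\mathrm E[V^\top JV]=B(\theta)$.

## 4. Asymptotic efficiency for the QEP

### 4.1. Assumptions and lemmas

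Let $\alpha_\theta(n)$ be the supremum of $|\mathrm P_\theta(A\cap A')-\mathrm P_\theta(A)\mathrm P_\theta(A')|$ over $A\in\sigma(X_t,t\leqslant0)$ and $A'\in\sigma(X_t,t\geqslant n)$. We use three standard facts (see [6]). Two variables bounded by $1$ and measurable for these $\sigma$-fields have covariance at most $4\alpha_\theta(n)$ in absolute value. For a stationary Markov chain, $\beta_\theta(n)$ is the total variation distance between the law of $(X_0,X_n)$ and $\mu_\theta\otimes\mu_\theta$. Finally, $\alpha_\theta\leqslant\beta_\theta$.

**Assumption 4.1.** *For each $\theta$, the sequence $\alpha_\theta(n)$ satisfies $(M_m)$.*

**Lemma 4.1.** *Under Assumption 4.1, $\kappa$ can be chosen so that $\mathrm P(G_n^c)$ satisfies $(M_m)$. Likewise, if $\alpha(n)=o(1/n)$, it can be chosen so that $\mathrm P(G_n^c)=o(1/n)$.*

*Proof.* Fix an integer $k\geqslant1$ and take $\kappa=\min_\Phi\int\phi\,d\mu/(8k)$. For $n\geqslant2k$, let $b=\lfloor n/2k\rfloor\geqslant n/4k$. The set $\{0,\dots,n-1\}$ contains $k$ blocks of length $b$ separated by gaps of length $b$.

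If $\sum_{i<n}\phi(X_i)<\kappa n$, then the sum over every block is less than half its expectation. For one block, Chebyshev's inequality bounds the probability of this by $C\bar\alpha(b)$, where $\bar\alpha(b)=b^{-1}\sum_{i<b}\alpha(i)$. Applying the definition of $\alpha$ successively to the blocks gives
$$\mathrm P(G_n^c)\leqslant C\big(\bar\alpha(b)^k+\alpha(b)\big).$$
If $\alpha(n)=o(1/\log n)$, then $\bar\alpha(b)=o(1/\log b)$, and $k=1$ suffices. In the other cases $\bar\alpha(b)=O(b^{-c})$ for some $c>0$, and we take $k$ large. □

On $G_n^c$ the posterior may be far from $\theta$. Our key estimate says that the cumulative Hellinger loss remains logarithmic on any event whose probability is at least a negative power of $T$. Let
$$\eta_t=\int H_h^2(X_t,\tau)\,\Pi_t(d\tau)\in[0,1].$$

**Lemma 4.2.** *For each $b>0$ there is $C$ such that, for every event $F$ and every $T\geqslant2$,*
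$$\mathrm E\Big[\mathbb 1_F\sum_{t=0}^T\eta_t\Big]\leqslant C\big(\mathrm P(F)\log T+T^{-b}\big).$$

*Proof.* By the Markov property and Fubini's theorem, $\mathrm E[Z_{t+h}|\mathscr F_t]=Z_t(1-\eta_t)$. So for each $0\leqslant i<h$,
$$Z_{i+Nh}\exp\sum_{j<N}\eta_{i+jh},\qquad N\geqslant0,$$
is a supermartingale with expectation at most $1$.

Take $N=T+1$. By Markov's inequality this variable is at most $T^{b+1}$, except with probability $T^{-b-1}$. By Lemma 3.2,
$$Z_{i+Nh}\geqslant(i+Nh)^{-d/2}\,T^{-(b+1)d/2},$$
except with probability $CT^{-b-1}$. Taking logarithms and summing over $i$, we find that $\sum_{t\leqslant T}\eta_t\leqslant C\log T$ outside an event of probability $CT^{-b-1}$. On that event the sum is at most $T+1$. □

**Lemma 4.3.** *Under Assumption 4.1, with $\kappa$ as in Lemma 4.1 and $n=\lceil T/2\rceil$,*
$$\mathrm E\Big[\mathbb 1_{G_n^c}\sum_{t=0}^Te_t\Big]\xrightarrow[T\to\infty]{}0 .$$

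*Proof.* By (1) and Jensen's inequality, $e_t\leqslant8\sigma^2(X_t)\eta_t$. For $m=\infty$ the claim follows from Lemmas 4.1 and 4.2.

For $m<\infty$, Hölder's inequality and $\eta_t\leqslant1$ bound the expectation by
$$8\Big(\sum_{t\leqslant T}\mathrm E\big[\mathbb 1_{G_n^c}\sigma^m(X_t)\big]\Big)^{2/m}\Big(\mathrm E\Big[\mathbb 1_{G_n^c}\sum_{t\leqslant T}\eta_t\Big]\Big)^{1-2/m}.$$
The variables $\sigma^m(X_t)$ share one integrable law and $\mathrm P(G_n^c)\to0$, so the first sum is $o(T)$. The second expectation is $O(T^{-a})$ by Lemmas 4.1 and 4.2. Since $a(1-2/m)=2/m$, the product tends to zero. □

### 4.2. An efficient predictor

Lemma 4.3 controls a sum over time rather than the single time $T$. This suggests averaging over windows, as in [8]. Let $\widehat p_{t,T}$ be the predictor $\widehat p_t$ computed from $(X_{T-t},\dots,X_T)$ in place of $(X_0,\dots,X_t)$. For $T\geqslant2$ and $n=\lceil T/2\rceil$, put
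$$\bar p_T=\frac1{T-n+1}\sum_{t=n}^T\widehat p_{t,T}.$$
This average gives too little weight to the oldest observations, so we use it only as a safeguard. Define
$$p_T^*=\text{the point of }\Big[\bar p_T-\sqrt{\tfrac{\log T}T},\ \bar p_T+\sqrt{\tfrac{\log T}T}\Big]\text{ closest to }\widehat p_T .$$
The definition involves neither $m$ nor the mixing rate.

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1, for every $\theta\in\Theta$,*
$$\sqrt T\big(p_T^*-r(X_T,\theta)\big)\xrightarrow{d}U^\top V\qquad\text{and}\qquad TR_T(p_T^*,\theta)\longrightarrow B(\theta).$$
*Thus $p^*_T$ is asymptotically efficient.*

*Proof.* Write $r_T=r(X_T,\theta)$. By stationarity, $(\widehat p_{t,T}-r_T)^2$ has the law of $e_t$. The function $z\mapsto(Tz^2-K)^+$ is convex, $T-n+1\geqslant T/2$ and $T\leqslant2n$. Therefore
$$\mathrm E\big(T(\bar p_T-r_T)^2-K\big)^+\leqslant\max_{n\leqslant t\leqslant T}\mathrm E\big[\mathbb 1_{G_n}(2te_t-K)^+\big]+2\,\mathrm E\Big[\mathbb 1_{G_n^c}\sum_{t\leqslant T}e_t\Big].$$
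By Lemma 3.3, the first term vanishes as $K\to\infty$, uniformly in $T$. By Lemma 4.3, the second vanishes as $T\to\infty$. Each variable $T(\bar p_T-r_T)^2$ is integrable, so the sequence is uniformly integrable.

In particular $\sqrt T(\bar p_T-r_T)$ is tight. So is $\sqrt T(\widehat p_T-r_T)$, by Proposition 3.1. Hence $\mathrm P(p_T^*\neq\widehat p_T)\to0$, and the limit in distribution follows.

Finally, $p_T^*$ lies between $\bar p_T$ and $\widehat p_T$, and within $\sqrt{(\log T)/T}$ of $\bar p_T$. Using the first fact on $G_T$ and the second on $G_T^c$, we obtain
$$T(p_T^*-r_T)^2\leqslant\mathbb 1_{G_T}Te_T+2T(\bar p_T-r_T)^2+2(\log T)\mathbb 1_{G_T^c}.$$
The first two terms are uniformly integrable, and the last tends to zero in $\mathrm L^1$ by Lemma 4.1. So $TR_T(p_T^*,\theta)\to\mathrm E(U^\top V)^2=B(\theta)$. □

### 4.3. Risk comparison

**Proposition 4.2.** *Let Assumption 2.1 hold.*

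1. *If $\alpha_\theta(n)=o(1/n)$, then $T\rho_T(\widehat r_T,\theta)\to B(\theta)$.*
2. *If $m=\infty$, then with no mixing assumption $\sum_{t=1}^T|R_t(\widehat p_t,\theta)-B(\theta)/t|=o(\log T)$.*

*Proof.* By (1) and $Q_T\leqslant T$,
$$T\|\widehat r_T-r(\cdot,\theta)\|_{\mathrm L^2(\mu)}^2\leqslant C\big(\mathbb 1_{G_T}Q_T+T\mathbb 1_{G_T^c}\big).$$
In case 1 the right side is uniformly integrable, by Lemmas 3.3 and 4.1, and Proposition 3.1 applies.

In case 2, Lemma 3.3 and Proposition 3.1 give $t\,\mathrm E[\mathbb 1_{G_t}e_t]\to B(\theta)$. Let $F_N=\bigcup_{t>N}G_t^c$. Since $e_t\leqslant C\eta_t$, Lemma 4.2 gives
$$\sum_{t=1}^T\mathrm E[\mathbb 1_{G_t^c}e_t]\leqslant C\big(N+1+\mathrm P(F_N)\log T\big).$$
It remains to note that $\mathrm P(F_N)\to0$ as $N\to\infty$. □

For the Ornstein–Uhlenbeck process, which mixes geometrically, both risks are equivalent to $h^2e^{-2\theta h}/T$, in agreement with [4]. In the second diffusion they separate.

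**Example 4.1.** *Vanishing drift*

We first check Assumption 4.1 in Example 2.1(b), by the weak Poincaré method of [13]. Let $\mathfrak m$ be the invariant law of $\xi$ and $(P_t)$ its semigroup, which is symmetric in $\mathrm L^2(\mathfrak m)$. For $|f|\leqslant1$ put $f_t=P_tf$ and $v(t)=\operatorname{Var}_{\mathfrak m}(f_t)$, so that $v'(t)=-\int(f_t')^2d\mathfrak m$ for $t>0$. For $L\geqslant1$,
$$v(t)\leqslant\int(f_t-f_t(0))^2d\mathfrak m\leqslant L\int_{-L}^L(f_t')^2dz+4\,\mathfrak m(|z|>L)\leqslant-CL^{1+2\theta}v'(t)+CL^{1-2\theta}.$$
Gronwall's lemma gives $v(t)\leqslant\exp(-ctL^{-1-2\theta})+CL^{1-2\theta}$. Taking $L=t^{1/5}$ shows that $v$ decays polynomially, uniformly in $f$. Since $\alpha(n)\leqslant\sup_fv(n-1)^{1/2}$, condition $(M_\infty)$ holds. So $p_T^*$ is efficient on all of $(\frac12,\frac32)$.

Now let $\theta<\theta'$, and let $T'=T+1$ be the length of the observed path. A Wiener process started at $z\geqslant2\sqrt{T'}$ stays above $\sqrt{T'}$ throughout with probability at least $2/3$. Until it reaches that level, $\int b^2\leqslant1$. Hence the stopped integral $\int b\,dW$ exceeds $2$ in absolute value with probability at most $1/4$.

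Both Girsanov densities are therefore at least $e^{-5}$ on a set of Wiener measure at least $1/3$. Both invariant densities are at least $cz^{-2\theta'}$. Integrating over $z\geqslant2\sqrt{T'}$, we see that the minimum of the two laws of the observations has mass at least $cT^{1/2-\theta'}$.

The measures $\mu_\theta$ and $\mu_{\theta'}$ are equivalent. The two regression functions differ on a set of positive measure, because $r(x,\theta)\sim-\theta h/z$ as $z=x(1)\to\infty$. The inequality $(y-r)^2+(y-r')^2\geqslant(r-r')^2/2$ now gives, for any estimators $\widetilde r_T$,
$$T\rho_T(\widetilde r_T,\theta)+T\rho_T(\widetilde r_T,\theta')\geqslant cT^{3/2-\theta'}\longrightarrow\infty .$$
The same bound holds for the mean squared error of any estimator of $\theta$. So in this model no estimator satisfies Assumption 2.3 of [4], or Assumption 2.2 of [12], at more than one parameter.

## 5. Optimality of the mixing rate

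The lower bound of [8] uses a state which hides the parameter for a long time. We borrow this idea and use it at infinitely many scales within one smooth model. Each uninformative period of length about $N$ is followed by about $\log N$ steps, and each of these steps depends on a digit of $\theta$ that has not yet been revealed.

**Proposition 5.1.** *Let $m\in(2,\infty]$, and let $(\gamma_n)$ be positive, nonincreasing and not satisfy $(M_m)$. There is a model with $\Theta=(0,1)$, $h=1$ and countable $E$ such that:*

1. *Assumption 2.1 holds with this $m$, and $\beta_\theta(n)\leqslant\gamma_n$ for all $\theta$ and $n\geqslant1$.*
2. *Every sequence of predictors satisfies $\limsup_TTR_T(p_T,\theta)>B(\theta)$ for almost every $\theta$. If $m<\infty$, this upper limit is infinite for almost every $\theta$.*

*Proof.* *Scales.* If $m<\infty$, put $\lambda_j=2^{j(m+2)/2}$ and $b_j=2^{-j}$. If $m=\infty$, put $b_j=1$ and $\lambda_j=\lambda$, where $0<\lambda<\limsup\gamma_n\log n$. Fix $p\in(2,m)$. Then $1+a-pa/2>0$, so we can fix $\delta>0$ with $p\delta\log4<1+a-pa/2$. Given integers $N_1<N_2<\cdots$, set
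$$\varepsilon_j=\frac{\lambda_j}{N_j^a\log N_j},\quad w_j=\frac{\varepsilon_j}{8N_j},\quad K_j=\lfloor\delta\log N_j\rfloor,\quad T_j=N_j-K_j-1,\quad M_j=b_jN_j^{a/2}.$$
Since $(M_m)$ fails, for each $j$ there are arbitrarily large $N_j$ with $\varepsilon_j\leqslant\gamma_{N_j}$. Choose them successively, so large that also $\varepsilon_1\leqslant1$, $\varepsilon_{j+1}\leqslant\varepsilon_j/2$, $K_j\geqslant1$, $M_j\geqslant1$, $T_j\geqslant N_j/2$ and
$$\sum_jw_jK_j\,(4^{K_j}M_j)^p<\infty. \tag{5}$$
This is possible because the $j$-th term is at most $C\lambda_j$ times a fixed negative power of $N_j$. We then have $\sum_jN_jw_j\leqslant\frac14$ and
$$T_jw_jK_jM_j^2\geqslant c\lambda_jb_j^2. \tag{6}$$
When $m<\infty$, the identity $ma/2=1+a$ also gives
$$\sum_jw_jK_jM_j^m\leqslant C\sum_j\lambda_jb_j^m<\infty. \tag{7}$$

*The chain.* For each $j$, a clock rings at each time with probability $w_j$, independently over clocks and times. Let $S_t^j$ be the time elapsed since clock $j$ last rang, capped at $N_j$. Call the clock *active* if $S_t^j<N_j$. This has probability at most $N_jw_j$. So $S_t=(S_t^j)_{j\geqslant1}$ is a stationary Markov chain on the countable set of states with finitely many active clocks. Its law does not depend on $\theta$.

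Give each state $s$ a frequency and an amplitude:
$$(\omega(s),M(s))=\begin{cases}(1,1)&\text{if no clock is active,}\\(4^k,M_j)&\text{if only clock $j$ is active and } s^j=T_j+k,\ 1\leqslant k\leqslant K_j,\\(0,1)&\text{otherwise.}\end{cases}$$
Given the clocks, let the signs $O_t\in\{-1,1\}$ be independent with means $\frac12\sin(\omega(S_t)\theta)$, generated from independent uniform variables. Put
$$X_t=(S_t,O_t),\qquad Y_T=M(S_{T+1})\,O_{T+1}.$$
This Markov chain is a factor of an i.i.d. sequence, hence ergodic.

*Mixing.* Fix $n$, and build $X'$ in the same way after switching off the clocks with $N_j>n$. Then $X_0'$ and $X_n'$ are independent. Since $\gamma$ is nonincreasing,
$$\mathrm P_\theta(X_t\neq X_t')\leqslant\sum_{N_j>n}\varepsilon_j/8\leqslant\gamma_n/4 .$$
Replacing $X$ by $X'$ thus changes the joint law of $(X_0,X_n)$, and the product of its marginals, by at most $\gamma_n/2$ each. Hence $\beta_\theta(n)\leqslant\gamma_n$.

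*Regularity.* Let $\nu$ move the clocks and draw a fair sign. Then
$$q_\theta(x,(s',o))=1+\tfrac o2\sin(\omega(s')\theta)\in[\tfrac12,\tfrac32].$$
For $x=(s,\cdot)$, let $s^+$ be the successor of $s$ when no clock rings, an event of probability $\varrho=\prod_j(1-w_j)\geqslant\frac34$. Every other successor has frequency $0$ and amplitude $1$. So only two transitions from $x$ depend on $\theta$, they do so smoothly, and
$$r(x,\theta)=\tfrac\varrho2\,M(s^+)\sin(\omega(s^+)\theta).$$
We may take $\sigma=M(s^+)$, $\ell=M(s^+)\omega(s^+)$ and $\ell_1=\omega(s^+)$. Since $\mathrm P(S_0^j=i)\leqslant w_j$ for $i<N_j$, their integrability follows from (5) and (7). For $m=\infty$ we have $\sigma=1$.

The state with no active clock has positive probability and frequency $1$, and $\sin$ has a positive derivative on $[0,1]$. This gives $I(\theta)>0$ and condition 4. Condition 1 follows by dominated convergence. Assertion 1 is proved.

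*Risk.* Let $T=T_j$ and $1\leqslant k\leqslant K_j$. Let $C_{j,k}$ be the event that, at time $T$, only clock $j$ is active and $S_T^j=T+k-1$. These events are disjoint in $k$, and $\frac34w_j\leqslant\mathrm P(C_{j,k})\leqslant w_j$. On $C_{j,k}$,
$$r(X_T,\theta)=\tfrac\varrho2\,M_j\sin(4^k\theta).$$
Moreover clock $j$ is active during the whole observation period. So the nonzero frequencies among $\omega(S_0),\dots,\omega(S_T)$ belong to $\{4,\dots,4^{k-1}\}$, and each occurs at most once.

Let $\theta$ and $\theta'=\theta+\pi4^{-k}$ lie in $\Theta$, and condition on a path $(S_0,\dots,S_T)$ in $C_{j,k}$. The total variation distance between the laws of $(O_0,\dots,O_T)$ under $\theta$ and $\theta'$ is at most
$$\tfrac14\sum_{i<k}4^i\,\pi4^{-k}\leqslant\tfrac\pi{12}<\tfrac12,$$
while the two values of $r$ are opposite. Put
$$f_{j,k}(\theta)=M_j^{-2}\,\mathrm E_\theta\big[(p_T-r(X_T,\theta))^2\,\big|\,C_{j,k}\big].$$
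From $(y-r)^2+(y+r)^2\geqslant2r^2$ and $\varrho^2\geqslant\frac12$, we deduce
$$f_{j,k}(\theta)+f_{j,k}(\theta')\geqslant\tfrac18\sin^2(4^k\theta).$$

Let $A\subset\Theta$ have positive measure, and integrate over $A\cap(A-\pi4^{-k})$. By continuity of translations in $\mathrm L^1$ and the Riemann–Lebesgue lemma, the integral of the right side tends to $|A|/16$ as $k\to\infty$. Hence $\int_Af_{j,k}\geqslant|A|/64$ whenever $k_0(A)\leqslant k\leqslant K_j$.

Sum over $k$, and let $C_j=\bigcup_kC_{j,k}$. By (6), for all large $j$,
$$\int_AT_j\,\mathrm E_\theta\big[\mathbb 1_{C_j}(p_{T_j}-r(X_{T_j},\theta))^2\big]d\theta\geqslant c_0|A|\lambda_jb_j^2,$$
where $c_0>0$ does not depend on $A$. The contribution of $C_j^c$ to $T_jR_{T_j}$ is at least $F_{T_j,K}-K\mathrm P(C_j)$, and $\mathrm P(C_j)\leqslant\varepsilon_j\to0$. Adding the two contributions and using (3), we obtain
$$\liminf_j\int_AT_jR_{T_j}(p_{T_j},\theta)\,d\theta\geqslant\int_AB(\theta)\,d\theta+c_0|A|\lim_j\lambda_jb_j^2. \tag{8}$$

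If $m<\infty$, then $\lambda_jb_j^2\to\infty$. Were $\limsup TR_T$ finite on a set of positive measure, $TR_T$ would be uniformly bounded for large $T$ on a subset $A$ of positive measure, contrary to (8).

If $m=\infty$, then $\lambda_jb_j^2=\lambda$. Were $\limsup TR_T\leqslant B$ on a set of positive measure, there would be $T_0$ and a subset $A$ of positive measure on which $B$ is bounded and $TR_T\leqslant B+c_0\lambda/2$ for all $T\geqslant T_0$. This also contradicts (8). □

**Remark 5.1.** Let $(\gamma_n)$ be positive and nonincreasing. By Propositions 4.1 and 5.1, every model satisfying Assumption 2.1 with order $m$ and $\alpha_\theta(n)\leqslant\gamma_n$ has an asymptotically efficient predictor if and only if $(\gamma_n)$ satisfies $(M_m)$. The same equivalence holds with $\beta_\theta$ in place of $\alpha_\theta$.
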